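# Nearly Tight Complexity Bounds for Split Monotone Inclusions with Multiple Output Sets and Uniformly Continuous Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many operator evaluations a randomized method needs for the split monotone variational inclusion problem with multiple output sets, in Hilbert spaces of unrestricted dimension. There are $n\ge2$ inclusions, whose single-valued parts have a known concave modulus of continuity $\omega$. The linear maps have norm at most one, and some solution has norm at most $R$. Each inclusion must hold up to a displacement $\delta\le R/7$ and a residual $\gamma\omega(\delta)$, where $0<\gamma\le1/26$ is fixed. The answer is
$$\frac{R^2}{s^2}+n\Big(\frac R\delta\Big)^{2/3},\qquad\text{where}\quad s\,\omega(s)=\frac{\delta\,\omega(\delta)}{\sqrt n}.$$
For Hölder exponent $\nu$ the first term is $n^{1/(1+\nu)}(R/\delta)^2$. For a logarithmic modulus, evaluating every operator in every iteration is optimal up to logarithmic factors.

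**Keywords.** Lower bound; Modulus of continuity; Monotone inclusion; Multiple output sets; Oracle complexity.

**2020 Mathematics Subject Classification.** 47H05, 65K15, 68Q17, 90C60.

## 1. Introduction

A split inverse problem asks for a point that solves one problem while its linear image solves another. Censor and Elfving [2] considered convex feasibility, and Moudafi [3] considered monotone inclusions. Several images were allowed in [4]. Uzor et al. [5] combined these ideas in the *Split Monotone Variational Inclusion Problem with Multiple Output Sets* (SMVIPMOS):
$$\text{find }x\in H\ \text{ such that }\ 0\in(f_i+F_i)(T_ix),\qquad i=0,1,\dots,N.\tag{1.1}$$
Here $H=H_0,H_1,\dots,H_N$ are real Hilbert spaces, and $T_i:H\to H_i$ is bounded and linear with $T_0=I$. Each $F_i$ is maximal monotone, and each $f_i:H_i\to H_i$ is monotone.

The method of [5] needs co-coercive $f_i$. Ogunleye, Mewomo, Alakoya and Iyiola [1] proposed an inertial Tseng-type method for operators that are only uniformly continuous. It evaluates all $n=N+1$ operators in every iteration, and no rate is given. This raises the question of how much of that work any method can avoid, and how the answer depends on the continuity of the operators.

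For one Lipschitz monotone operator or one nonexpansive map, the optimal cost of reaching residual $\varepsilon$ is essentially $1/\varepsilon$ [6, 7]. Rates for one Hölder operator appear in [8]. For a zero of the *average* of $n$ Lipschitz operators, when this average is monotone, the cost is $n+\sqrt n/\varepsilon$, and this is optimal among linear-span methods [9, 10].

The closest work is that of Carmon et al. [11] on minimizing the maximum of $n$ convex Lipschitz functions. They proved a lower bound of order $n\varepsilon^{-2/3}$. Together with [12], their work shows that the complexity is $n\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms. Thus the naive cost $n\varepsilon^{-2}$ can be reduced greatly in that setting, even without smoothness.

**Remark 1.1.** These results do not settle (1.1). A small average residual need not make each residual small, and monotone operators have no function values to guide the sampling. We know of no published bound for (1.1) that is sharp jointly in the number of outputs and the modulus of continuity.

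Let $\omega$ be the modulus, $R$ a bound on the norm of a solution, and $\delta$ the accuracy. Define $\rho$, $s$ and $\mathcal Q$ by
$$\rho=\frac R\delta,\qquad s\,\omega(s)=\frac{\delta\,\omega(\delta)}{\sqrt n},\qquad \mathcal Q=\frac{R^2}{s^2}+n\rho^{2/3}.\tag{1.2}$$
For $n\ge2$, $\rho\ge7$ and $0<\gamma\le1/26$, we prove that the randomized complexity of Definition 2.3 satisfies
$$\frac{c\,\mathcal Q}{\ln^7\rho}\ \le\ \mathrm{Comp}\ \le\ C_\gamma\,\mathcal Q\,\ln^6(n\rho).\tag{1.3}$$
The constants do not depend on $\omega$.

The lower bound is the main contribution. A usual way to build hard problems is to add many independent chains. This is unsuitable for a non-Lipschitz modulus, because one query can activate all the chains and make the operator too large. We instead define each operator through an auxiliary variational inequality over coupled probability vectors. This keeps its values bounded, and an ordering term makes it disclose the chains one coordinate at a time.

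Chains go back to Nemirovsky and Yudin [13]. We use random directions as in [14], and assign links to random operators as in [11]. The upper bound combines Tseng's step [15], outer approximation in the style of Haugazeau [16], Clarkson's reweighting [17], ergodic estimates as in [18], and random run lengths in the spirit of [12]. The convergence analysis of [1] is not used.

Section 2 fixes the model. Section 3 describes the test problems and the method, and Section 4 proves (1.3). Sections 5 and 6 contain applications and examples, and Section 7 concludes.

## 2. Preliminaries

We write $J^A_\lambda=(I+\lambda A)^{-1}$. The letters $c,C$ denote positive absolute constants, and $C_\gamma$ depends only on $\gamma$.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. An operator $f$ *has modulus* $\omega$ if $\|fx-fy\|\le\omega(\|x-y\|)$ for all $x,y$.

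Finitely many uniformly continuous operators always have a common modulus, by the affine bounds in [1, Lemma 2.1]. Since $\omega(t)/t$ is nonincreasing, the number $s$ in (1.2) satisfies
$$\delta n^{-1/2}\le s\le\delta n^{-1/4}.\tag{2.1}$$

**Definition 2.2.** An instance of (1.1) is *admissible* if every $f_i$ has modulus $\omega$, every $\|T_i\|\le1$, and the solution set $\Omega$ contains a point of norm at most $R$. A point $x$ is a *$(\delta,\varepsilon)$-solution* if for every $i$ there are $y_i$ and $v_i\in(f_i+F_i)y_i$ with
$$\|T_ix-y_i\|\le\delta,\qquad\|v_i\|\le\varepsilon.$$

**Definition 2.3.** A *query* is one evaluation of one of $f_i$, $J^{F_i}_\lambda$, $T_i$ or $T_i^*$, at any point and with any $\lambda>0$. Other computations are free. We denote by $\mathrm{Comp}$ the least $Q$ with the following property. For every choice of the spaces, some randomized algorithm that knows $n,\omega,R,\delta,\gamma$ makes at most $Q$ queries and, on each admissible instance, returns a $(\delta,\gamma\omega(\delta))$-solution with probability at least $2/3$.

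We use the following standard facts [19, 20].

- Each $f_i+F_i$ is maximal monotone.
- The projection $\Pi v=v/\max\{1,\|v\|\}$ onto the unit ball satisfies $\langle\Pi v-\Pi v',v-v'\rangle\ge\|\Pi v-\Pi v'\|^2$.
- A variational inequality with a continuous operator on a nonempty compact convex subset of a Euclidean space has a solution.

The first lemma is a form of the transportation formula used in [18].

**Lemma 2.1.** *Let $A$ be maximal monotone and $v_k\in Ay_k$. Let $\operatorname{avg}$ denote a fixed finite convex combination over $k$. Suppose that*
$$\|\operatorname{avg}y_k-a\|\le\delta/4,\qquad\|\operatorname{avg}v_k\|\le\varepsilon/4,\qquad\operatorname{avg}\langle v_k,y_k-a\rangle\le\delta\varepsilon/2.$$
*Then there are $y$ and $v\in Ay$ with $\|a-y\|\le\delta$ and $\|v\|\le\varepsilon$.*

*Proof.* Put $y=J^A_{\delta/\varepsilon}a$, $v=(\varepsilon/\delta)(a-y)$ and $t=\|a-y\|$. By monotonicity,
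$$\frac\varepsilon\delta\Big(t^2-\frac{t\delta}4\Big)\le\operatorname{avg}\langle v,y_k-y\rangle\le\operatorname{avg}\langle v_k,y_k-y\rangle\le\frac{\delta\varepsilon}2+\frac{t\varepsilon}4.$$
Hence $t\le\delta$. ∎

**Lemma 2.2.** *On $\mathbb R^2$ define $h(a,b)=\min\{b,a-b\}$ and $g(a,b)=(h(a,b)-b,\ b)$. Then*
$$\langle g(\xi)-g(\xi'),\xi-\xi'\rangle\ge(h(\xi)-h(\xi'))^2.$$
*Both maps vanish at $(a,0)$ for $a\ge0$. Moreover, $h(1,1)=0$ and $g(1,1)=(-1,1)$.*

*Proof.* Write $\Delta$ for differences. The number $\Delta h$ lies between $\Delta b$ and $\Delta a-\Delta b$. Thus $(\Delta h-\Delta b)(\Delta h-\Delta a+\Delta b)\le0$, which rearranges to $(\Delta h)^2\le(\Delta h-\Delta b)\Delta a+(\Delta b)^2$. The stated values are immediate. ∎

## 3. Test Problems and Proposed Method

### 3.1. The test problems

All test problems have $T_i=I$ and $F_i=0$. After rescaling arguments and values, we may assume here and in Section 4.1 that
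$$\delta=\omega(1)=1,\qquad R=\rho.$$

The parameters are an integer $Q\ge0$, a number $\alpha\in(0,1]$, and a triple $(L,K,D)$ of one of two types:

- **Type A:** $L\ge0$ is an integer, $K=2^L$ and $D=12(L+1)$.
- **Type B:** $L=0$, $K\ge1$ is an integer and $D=6K$.

Put
$$M=L+3,\qquad\sigma=\frac{\omega(\alpha)}{\sqrt M},\qquad\vartheta=\frac{\alpha\,\omega(\alpha)}M.$$

**Intervals and owners.** For $0\le\ell\le L$, let $\mathcal D_\ell$ be the partition of $\{0,\dots,K-1\}$ into consecutive integer intervals $I=[a,b)$ of length $2^\ell$. Each such interval has an *owner* $o(I)\in\{0,\dots,N\}$.

**Labels.** For every index $i$ and interval $I$, the labels $(i,I,k)$ with $1\le k\le Q+1$ form a *chain*. The label $(i,I,k)$ is *forbidden* if $i=o(I)$ and $k\ge|I|$, and *permitted* otherwise. Further labels $(*,k)$, $1\le k\le Q+1$, form the *clock*, which all operators share.

**The space.** Let $H=E\oplus\mathbb R^n\oplus V$, with points $x=(w,y,u)$. Choose orthonormal vectors $e_1,\dots,e_K\in E$, and orthonormal vectors $e_c\in V$ indexed by the labels $c$. We call all these vectors *directions*. The standard basis of $\mathbb R^n$ is $\mathbf 1_0,\dots,\mathbf 1_N$.

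**Plans.** Operator $i$ has $M$ ordered lists:

- the *phase list* $0,1,\dots,K$;
- the clock labels, followed by an end symbol;
- for each $\ell$, the chains $(i,I,\cdot)$ with $I\in\mathcal D_\ell$, from left to right, followed by an end symbol.

A *plan* $p$ consists of a probability vector on each list, subject to three conditions. With $p_0,\dots,p_K$ denoting the masses of the phases, they are:

1. The chain over $I$ has total mass $p(I):=\sum_{j\in I}p_j$.
2. The clock labels have total mass $1-p_K$.
3. Forbidden labels have mass zero.

The plans form a polytope $P_i$, which we equip with the Euclidean norm. The last entry of every list has mass $p_K$. The plan $p^*$ with $p^*_K=1$ belongs to every $P_i$. If $i$ owns the singleton $\{j\}$, then $p_j=0$ on $P_i$.

Define the linear maps
$$z_j(p)=\sum_{k=j}^Kp_k,\qquad Zp=D\sum_{j=1}^Kz_j(p)e_j,\qquad Gp=-\sigma\sum_{\text{labels }c}p_ce_c,\qquad\psi(p)=\sum_{\text{entries }c}m_cp_c.$$
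Here $m_c$ is the number of entries after $c$ in its list, forbidden ones included. With $S=\sum_cm_c$, we have
$$|\psi(p)-\psi(p')|\le S\|p-p'\|,\qquad0\le\psi(p)\le S(1-p_K).$$
For $I=[a,b)$ write $z_I=(z_a,z_b)$. Set
$$h_i(p)=\max\big(\{0\}\cup\{h(z_I(p)):o(I)=i\}\big),\qquad O(p,q)=\sum_{\text{lists}}\ \sum_{c'\le c}p_{c'}q_c.$$
If $q$ is a difference of plans, its entries sum to zero on each list. Hence
$$O(q,q)=\tfrac12\|q\|^2.\tag{3.1}$$

**The solution.** Let $x^*=(Zp^*,0,u^*)$, where $u^*=\sum_cu^*_ce_c$ has the following coefficients:

- $2\alpha\sqrt M$ at each clock label;
- $D^2/\sigma$ at each permitted label of the form $(o(I),I,k)$;
- zero elsewhere.

The norm of $u^*$ does not depend on the owners or the directions, and
$$\|x^*\|^2\le KD^2+4M\alpha^2(Q+1)+\frac{LKMD^4}{\omega(\alpha)^2}.\tag{3.2}$$
Let $\phi(u)=\sqrt{1+\|u\|^2}$. Fix $\eta>0$, independently of the owners and directions, and define $\zeta$ so that
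$$\eta S\le\sigma,\qquad\eta S\phi(u^*)\le\alpha\,\omega(\alpha),\qquad\zeta=\frac{\eta}{2\sigma+D+D^2\sqrt K}.\tag{3.3}$$

**The operators.** For $x=(w,y,u)$ and $p\in P_i$, consider the linear functional
$$\begin{aligned}\Phi_x(p)[q]={}&-\langle\Pi(w-Zp),Zq\rangle-\langle u,Gq\rangle-\eta\phi(u)\psi(q)\\&+\vartheta\,O(p,q)+D^2\sum_{o(I)=i}\langle g(z_I(p)),z_I(q)\rangle.\end{aligned}$$
Let $p\in P_i$ solve the variational inequality
$$\Phi_x(p)[q-p]\ge0\qquad\text{for all }q\in P_i,\tag{3.4}$$
and define
$$f_i(x)=\Big(\Pi(w-Zp),\ \ \Pi\big(y-Dh_i(p)\mathbf 1_i\big),\ \ Gp+\eta\psi(p)\nabla\phi(u)\Big).\tag{3.5}$$

**Remark 3.1.** The owners of singletons force consecutive coordinates of $w$ to be close. This alone would let the coordinates decay slowly. The owners of longer intervals rule out such decay through $h_i$. Monotonicity then requires the term $g$, whose value at $x^*$ is cancelled by the owner's chain. The other operators imitate this chain, so recognizing the owner is expensive. Their chains add nothing to $\|x^*\|$, because the clock pays for all of them.

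### 3.2. The method

Let $0<\gamma\le1$ and $\rho\ge1$. Put $\Lambda=\lceil C_\gamma\ln(n\rho)\rceil\ge2$, with $C_\gamma$ sufficiently large, and set
$$B=5\Lambda,\qquad\Gamma=\frac{40B}\gamma,\qquad\mu_0=\min\{s\sqrt n,\ \delta\rho^{2/3}\},\qquad\mu=\frac{\mu_0}\Gamma,$$
$$W=\Big\lceil\frac{\Gamma^2\mu_0}\delta\Big\rceil,\qquad r=\frac s{50\Gamma},\qquad d=r\sqrt W,\qquad\lambda=\frac r{2\omega(r)}.$$
By (2.1), $\mu_0\ge\delta$ and $s^2\mu_0\le\delta^3$. Therefore
$$\Gamma^2\le W\le2\Gamma^2\min\{\sqrt n,\rho^{2/3}\},\qquad d\le\delta/24.\tag{3.6}$$

For an index $i$ and a point $x$, consider Tseng's iteration started at $a_0=T_ix$:
$$y_k=J_\lambda^{F_i}(a_{k-1}-\lambda f_ia_{k-1}),\qquad a_k=y_k-\lambda(f_iy_k-f_ia_{k-1}).$$
Let $\tau=\tau_i(x)$ be the first $k$ with $\|a_k-a_0\|>d$, or $\infty$ if there is none.

A *probe* of $(i,x)$ draws a fresh integer $m\in\{1,\dots,W\}$ with $\Pr(m\ge k)=1/k$ for $k\le W$, and performs $\min\{m,\tau\}$ steps. If $\tau\le m$, it returns the *cut*
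$$\{x'\in H:\ \langle T_i^*b,\,x'-x\rangle\ge d\|b\|/3\},\qquad b=a_\tau-a_0.\tag{3.7}$$
This happens with probability $\pi_i(x)$, which equals $1/\tau$ if $\tau\le W$ and $0$ otherwise. A probe uses at most $C(1+\ln W)$ queries in expectation.

**Algorithm 1.**

1. Set $X=H$. Throughout, $x$ denotes the point of least norm in $X$.
2. Start an *epoch* by setting $\theta_i=1$ for all $i$.
3. For $t=1,\dots,W$, perform the following *round*.
   - (a) Repeatedly draw $i$ with probability proportional to $\theta_i$ and probe $(i,x)$. Whenever a cut is returned, intersect $X$ with it and update $x$. After $W\Lambda$ consecutive probes without a cut, stop and put $x_t=x$.
   - (b) Probe $(i,x_t)$ once for every $i$. Double $\theta_i$ if a cut is returned, and leave $X$ unchanged.
4. If $\|x_W\|^2-\|x_1\|^2>W\mu^2$, go to 2.
5. Return the mean $\bar x$ of the points $x_t$ with $t$ in
$$\mathcal G=\{t\le W-B:\ \|x_{t+B}\|^2-\|x_t\|^2\le4B\mu^2\}.$$

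## 4. Complexity Results

### 4.1. The lower bound

**Lemma 4.1.** *Problem (3.4) has a unique solution. The operator $f_i$ is monotone and has modulus $13\omega$.*

*Proof.* Let $p,p'$ solve (3.4) at $x,x'$. Write $\Delta$ for differences, and $f^w,f^y,f^u$ for the three parts of (3.5). Adding the two variational inequalities and using (3.1) and Lemma 2.2 gives
$$\langle\Delta f^w,Z\Delta p\rangle+\langle\Delta u,G\Delta p\rangle+\eta\,\Delta\phi\,\Delta\psi\ \ge\ \tfrac\vartheta2\|\Delta p\|^2+D^2(\Delta h_i)^2.$$
The inequality for $\Pi$ gives
$$\langle\Delta f^w,\Delta w\rangle\ge\|\Delta f^w\|^2+\langle\Delta f^w,Z\Delta p\rangle,$$
$$\langle\Delta f^y,\Delta y\rangle\ge\|\Delta f^y\|^2-D|\Delta h_i|\,\|\Delta f^y\|\ge\tfrac34\|\Delta f^y\|^2-D^2(\Delta h_i)^2.$$
Since $\phi$ is convex and $\psi\ge0$ on plans,
$$\langle\Delta f^u,\Delta u\rangle\ge\langle\Delta u,G\Delta p\rangle+\eta\,\Delta\phi\,\Delta\psi.$$
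Put $A=\|(\Delta f^w,\Delta f^y)\|$, $\beta=\sigma\|\Delta p\|$ and $\kappa=\omega(\alpha)/\alpha\ge1$. As $\vartheta/\sigma^2=1/\kappa$, the four inequalities yield
$$\langle\Delta f_i,\Delta x\rangle\ge\frac34A^2+\frac{\beta^2}{2\kappa}.\tag{4.1}$$
This proves monotonicity. Taking $x=x'$ proves uniqueness.

Let $t=\|\Delta x\|$. The map $\nabla\phi$ is $1$-Lipschitz and bounded by $1$, and $\eta S\le\sigma\le1$. Hence $\|\Delta f^u\|\le2\beta+\min\{t,2\}$, and (4.1) implies
$$\frac34A^2+\frac{\beta^2}{2\kappa}\le t(A+2\beta+t).\tag{4.2}$$
Using $tA\le\frac34A^2+\frac13t^2$, we obtain $\beta\le5\kappa t$. Also $\beta\le\sigma\sqrt{2M}=\sqrt2\,\omega(\alpha)$. Since $\omega(t)\ge\min\{\kappa t,\omega(\alpha)\}$, it follows that $\beta\le5\omega(t)$. Since $\omega(t)\ge\min\{t,1\}$, we get $\|\Delta f^u\|\le12\omega(t)$.

If $t\le1$, then (4.2) gives $\frac34A^2\le\omega(t)A+11\omega(t)^2$, so $A\le5\omega(t)$. If $t>1$, then $A\le2\sqrt2\le5\omega(t)$. In both cases $\|\Delta f_i\|\le13\omega(t)$. ∎

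**Lemma 4.2.** *We have $f_i(x^*)=0$ for every $i$.*

*Proof.* For $q\in P_i$,
$$-\langle u^*,Gq\rangle=2\alpha\omega(\alpha)(1-q_K)+D^2\sum_{o(I)=i}q(I),$$
$$\vartheta\,O(p^*,q-p^*)=-\alpha\omega(\alpha)(1-q_K),\qquad\langle g(1,1),z_I(q-p^*)\rangle=-q(I).$$
By (3.3), $\eta\phi(u^*)\psi(q)\le\alpha\omega(\alpha)(1-q_K)$. Since $Gp^*=0$ and $\psi(p^*)=0$, these relations give $\Phi_{x^*}(p^*)[q-p^*]\ge0$. Thus $p^*$ solves (3.4) at $x^*$, and every part of (3.5) vanishes. ∎

**Lemma 4.3.** *If $x=(w,y,u)$ is a $(1,\frac12)$-solution for $f_0,\dots,f_N$, then $\langle w,e_K\rangle>\zeta\|w\|$.*

*Proof.* The inequality $\|\Pi v\|\le\frac12$ implies $\Pi v=v$. So for each $i$ there is $p^i\in P_i$ with
$$\|w-Zp^i\|\le\tfrac32,\qquad\|y-Dh_i(p^i)\mathbf 1_i\|\le\tfrac32.$$
The second inequality for any other index gives $|\langle y,\mathbf 1_i\rangle|\le\frac32$. Hence $Dh_i(p^i)\le3$.

Put $w_0=D$ and $w_j=\langle w,e_j\rangle$ for $j\ge1$, so that $|w_j-Dz_j(p^i)|\le\frac32$ for all $i,j$. Taking $i$ to be the owner of $\{j\}$, and then the owner of $[a,b)$, we obtain
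$$|w_j-w_{j+1}|\le3,\qquad\min\{w_b,\ w_a-w_b\}\le6\tag{4.3}$$
for all $j<K$ and all intervals $[a,b)$ of the partitions.

For type B, (4.3) gives $w_K\ge D-3K=D/2$.

For type A, let $\chi(b)$ be the number of ones in the binary expansion of $b$. We show by induction that $w_b\ge D-6\chi(b)$. This holds for $b=0$. For $1\le b\le K$ we have $w_b\ge w_{b-1}-3\ge D-6L-3>6$. Let $a$ be obtained from $b$ by deleting its lowest binary one. Then $[a,b)$ belongs to one of the partitions, and (4.3) forces $w_b\ge w_a-6\ge D-6\chi(b)$. In particular, $w_K\ge D-6\ge D/2$.

For both types, $w_K\ge3$, whereas $\zeta\|w\|\le\zeta(D\sqrt K+\frac32)<1$. ∎

We next show that one evaluation discloses little. A *choice of fronts* for operator $i$ selects one entry from each list:

- a phase $j<K$;
- a clock label;
- in each remaining list, a permitted label of the chain whose interval contains $j$.

Let $P_i^0$ consist of the plans with no mass after the fronts. The *truncated answer* is defined by (3.4) and (3.5) with $P_i^0$ in place of $P_i$.

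**Lemma 4.4.**

(i) *The truncated answer is well defined. Among the directions, it depends only on $e_1,\dots,e_j$ and those of labels at or before the fronts. It does not depend on the owner of any interval $[a,b)$ with $b>j$.*

(ii) *It equals $f_i(x)$ if $|\langle w,e_k\rangle|\le\zeta\|w\|$ for all $k>j$, and $|\langle u,e_c\rangle|\le\zeta\|u\|$ for all labels $c$ at or after the fronts.*

*Proof.* For $q\in P_i$, obtain $\hat q$ by moving all mass after each front to that front. Consider an interval $[a,b)$. If it precedes $j$, its phase mass and chain mass are unchanged. If it contains $j$, both become $z_a(q)$. If it follows $j$, both become zero. The clock receives total mass one, and the fronts are permitted. Hence $\hat q\in P^0_i$.

So $P_i^0$ is nonempty, and the truncated problem has a solution $p$. It is unique by the argument of Lemma 4.1.

On $P_i^0$ we have $z_b=0$ for $b>j$. Therefore $g(z_I)$ and $h(z_I)$ vanish for each $I=[a,b)$ with $b>j$. The forbidden labels of such an interval lie after the fronts. This proves (i).

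For (ii), fix $q\in P_i$ and put $m=\psi(\hat q)-\psi(q)$. This is the moved mass, weighted by the number of positions it moves. So $m$ bounds both the total moved mass and $\sum_{k>j}z_k(q)$. We estimate the five terms of $\Phi_x(p)[q-\hat q]$.

- For $k>j$, we have
$$|\langle\Pi(w-Zp),e_k\rangle|\le\frac{\zeta\|w\|}{\max\{1,\|w-Zp\|\}}\le\zeta(1+D\sqrt K).$$
So the first term is at least $-\zeta D(1+D\sqrt K)m$.
- The second term is at least $-2\sigma\zeta\|u\|m$.
- The third term equals $\eta\phi(u)m$.
- The fourth term vanishes, because the cumulative mass of $p$ equals one at and after each front.
- The fifth term vanishes, because $z_I(q-\hat q)=0$ if $b\le j$, and $g(z_I(p))=0$ if $b>j$.

Since $\phi(u)\ge\max\{1,\|u\|\}$, the sum is nonnegative by (3.3). Adding $\Phi_x(p)[\hat q-p]\ge0$ shows that $p$ solves (3.4). ∎

Now choose the owners independently and uniformly. Let $E$ and $V$ be orthogonal sums of copies of $\mathbb R^{d_0}$, with one copy for each direction. Choose each direction independently and uniformly from the standard basis of its copy.

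Fix a deterministic algorithm that makes $Q$ evaluations of the $f_i$. We run it in a game with a *frontier* $j$ and counters $k(i,I)$, all initially zero. An interval is *current* if it contains $j$. The $t$-th query $(i,x)$ is processed as follows.

1. While $o(\{j\})=i$, increase $j$ by one.
2. Give the truncated answer whose fronts are $j$, $(*,t)$, and $(i,I,k(i,I)+1)$ for the current intervals $I$.
3. Increase $k(i,I)$ by one for each current $I$. If some current $I=[a,b)$ now has $|I|\ge2$, $o(I)=i$ and $k(i,I)=|I|-1$, move $j$ to the largest such $b$.

The game stops immediately if $j=K$. In Step 2, every current interval owned by $i$ has $|I|\ge2$ and $k(i,I)\le|I|-2$. Thus the fronts are permitted.

**Lemma 4.5.** *The frontier reaches $K$ with probability at most $8(L+1)Q/(nK)$.*

*Proof.* Say that $i$ is *tested* for a singleton when Step 1 first asks whether $i$ owns it. Say that $i$ is tested for a longer interval $I$ when $k(i,I)$ becomes $|I|-1$. The test *succeeds* if $i=o(I)$.

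The frontier moves only after a successful test, and a success for $I$ moves it by at most $|I|$. After a failed test, $k(i,I)\ge|I|/2$ at the end of that query.

Fix $I$ and condition on all random data except $o(I)$. Run the game with $I$ having no owner, and let $i_1,\dots,i_m$ be the distinct indices tested for $I$, in order. By Lemma 4.4(i), the true game agrees with this run until a test for $I$ succeeds or the frontier passes $I$. Hence a test for $I$ succeeds with probability $m/n$, and the expected number of failed tests is
$$\sum_{l=1}^m\Big(1-\frac ln\Big)\ge\frac{m(n-1)}{2n}\ge\frac m4.$$
Consequently, for the final values of the counters,
$$|I|\,\Pr(\text{a test for }I\text{ succeeds})\le\frac8n\,\mathbb E\sum_ik(i,I).$$
Each query increases at most $L+1$ counters. Summing over $I$ shows that the expected final frontier is at most $8(L+1)Q/n$. Markov's inequality completes the proof. ∎

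**Theorem 4.1.** *Let $\omega$ be any modulus, $n\ge2$, $\rho\ge7$ and $0<\gamma\le1/26$. Then*
$$\mathrm{Comp}\ \ge\ c\Big(\frac{R^2}{s^2\ln^7\rho}+n\rho^{2/3}\Big).$$
*This holds already for instances with $T_i=I$ and $F_i=0$ in a Euclidean space of sufficiently large dimension.*

*Proof.* Take $Q=\lfloor nK/(24(L+1))\rfloor$, and suppose that $\|x^*\|\le\rho$. By Lemmas 4.1 and 4.2, the operators $f_i/13$ form an admissible instance. Its $(1,\gamma)$-solutions are $(1,\frac12)$-solutions for the $f_i$. We claim that
$$\mathrm{Comp}\ge Q+1\ge\frac{nK}{24(L+1)}.\tag{4.4}$$

Run a deterministic algorithm in the game. A direction is *used* by an answer if its phase or label is at or before one of the fronts. Call a query point or the output $(w,y,u)$ *exceptional* if
$$|\langle w,e_k\rangle|>\zeta\|w\|\quad\text{or}\quad|\langle u,e_c\rangle|>\zeta\|u\|$$
for some direction that no earlier answer used.

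Condition on all data except one direction. By Lemma 4.4(i), the points chosen before this direction is first used do not depend on it. A vector $v$ has at most $\zeta^{-2}$ coordinates larger than $\zeta\|v\|$ in absolute value. So this direction causes an exceptional point with probability at most $(Q+1)/(d_0\zeta^2)$. Choose $d_0$, independently of the algorithm, so that the sum over all directions is at most $1/6$.

By Lemma 4.5, with probability at least $1/2$ the frontier stays below $K$ and no point is exceptional. The frontier never decreases, and successive fronts in any list of labels strictly increase. Thus the directions in Lemma 4.4(ii) are unused when the query is made. On this event, therefore, all answers are true values of the operators. The direction $e_K$ is never used, so the output is not a solution by Lemma 4.3.

Averaging over the random seed shows that every randomized algorithm with $Q$ queries fails with probability at least $1/2$ on some instance. This proves (4.4). It remains to choose the parameters.

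*Type B.* Take $K=\lfloor(\rho^2/37)^{1/3}\rfloor\ge1$, and take $\alpha$ so small that $12\alpha^2(Q+1)\le1$. Then (3.2) gives $\|x^*\|^2\le36K^3+1\le\rho^2$. Hence $\mathrm{Comp}\ge cn\rho^{2/3}$.

*Type A.* Take $\alpha=s$. Then $\omega(\alpha)^{-2}=ns^2\ge1$ and $Q+1\le nK$. By (3.2),
$$\|x^*\|^2\le C_1(L+1)^6\,2^L\,ns^2$$
for an absolute constant $C_1\ge1$. If $\rho^2<C_1ns^2$, then $\rho^2/s^2<C_1n$, and the bound from type B proves the theorem. Otherwise, choose the largest $L$ for which the right-hand side is at most $\rho^2$. Then
$$L\le2\log_2\rho,\qquad nK\ge\frac{\rho^2}{2C_1(L+2)^6s^2}.$$
Now (4.4) gives $\mathrm{Comp}\ge c\rho^2/(s^2\ln^7\rho)$. Combining the two bounds and undoing the normalization completes the proof. ∎

### 4.2. The upper bound

We return to an arbitrary admissible instance and the notation of Section 3.2.

**Lemma 4.6.** *Let $r>0$ and the integer $W\ge1$ be arbitrary, with $d=r\sqrt W$ and $\lambda=r/(2\omega(r))$. Put $v_k=(a_{k-1}-a_k)/\lambda$, so that $v_k\in(f_i+F_i)y_k$.*

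(i) *If $\tau\le W$, then the cut (3.7) contains $\Omega$ and has distance at least $d/3$ from $x$.*

(ii) *If $1\le m<\tau$, then $\|y_k-a_0\|\le3d$ for $k\le m$, and*
$$\Big\|\frac1m\sum_{k=1}^mv_k\Big\|\le\frac{2\omega(r)\sqrt W}m,\qquad\frac1m\sum_{k=1}^m\langle v_k,y_k-a_0\rangle\le\frac{r\omega(r)}4.$$

*Proof.* Concavity gives $\lambda\omega(t)\le\frac12\max\{r,t\}$. Hence
$$\|a_k-y_k\|\le\tfrac12\max\{r,\|a_{k-1}-y_k\|\}.\tag{4.5}$$
For every $z$,
$$2\lambda\langle v_k,y_k-z\rangle=\|a_{k-1}-z\|^2-\|a_k-z\|^2+\|a_k-y_k\|^2-\|a_{k-1}-y_k\|^2.$$
Summing and using (4.5), we obtain, for every $m\ge1$,
$$2\lambda\sum_{k=1}^m\langle v_k,y_k-z\rangle\le\|a_0-z\|^2-\|a_m-z\|^2+\frac{mr^2}4.\tag{4.6}$$

For (i), take $m=\tau$ and $z=T_ix'$ with $x'\in\Omega$. The left-hand side is nonnegative, so
$$2\langle b,T_i(x'-x)\rangle\ge\|b\|^2-\tfrac14d^2\ge\tfrac34d\|b\|.$$
Thus $x'$ lies in the cut. The distance bound follows from $\|T_i^*b\|\le\|b\|$.

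For (ii), inequality (4.5) implies $\|a_k-y_k\|\le\max\{r/2,\|a_k-a_{k-1}\|\}\le2d$. The sum of the $v_k$ equals $(a_0-a_m)/\lambda$, whose norm is at most $d/\lambda$. The last assertion is (4.6) with $z=a_0$. ∎

**Lemma 4.7.** *Algorithm 1 makes at most $C\Lambda\Gamma^4\mathcal Q$ probes. With probability at least $5/6$, every epoch satisfies*
$$\sum_{t=1}^W\pi_i(x_t)\le B\qquad\text{for all }i.\tag{4.7}$$

*Proof.* The sets $X$ decrease and contain $\Omega$. So if $x'$ is an iterate later than $x$, then
$$\|x'-x\|^2\le\|x'\|^2-\|x\|^2,\qquad\|x'\|\le\|P_\Omega0\|\le R.\tag{4.8}$$
Hence at most $9R^2/d^2$ cuts are added, and there are at most $1+R^2/(W\mu^2)$ epochs. By (3.6), the number of rounds is at most $W+R^2/\mu^2\le3\Gamma^2\mathcal Q/n$. The number of probes is therefore at most
$$W\Lambda\,\frac{9R^2}{r^2W}+(W\Lambda+n)\frac{3\Gamma^2\mathcal Q}n\le C\Lambda\Gamma^4\mathcal Q.$$

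Write $\bar\pi(x)=\sum_i\theta_i\pi_i(x)/\sum_i\theta_i$. Suppose that $\bar\pi(x)>1/W$ at the start of a round or just after a cut is added. Then the next $W\Lambda$ probes return no cut with conditional probability at most $e^{-\Lambda}$. Unless one of these events occurs, every round has $\bar\pi_t:=\bar\pi(x_t)\le1/W$, where the weights are taken before part (b).

In conditional expectation, part (b) multiplies $\sum_i\theta_i$ by $1+\bar\pi_t$ and multiplies $1/\theta_i$ by $1-\pi_i(x_t)/2$. So, at the end of an epoch and conditionally on its start,
$$\mathbb E\Big[e^{-\sum_t\bar\pi_t}\sum_i\theta_i\Big]\le n,\qquad\mathbb E\Big[\theta_i^{-1}e^{\frac12\sum_t\pi_i(x_t)}\Big]\le1.$$
Except with probability $2ne^{-\Lambda}$, all these $n+1$ variables are at most $e^\Lambda$. Together with $\sum_t\bar\pi_t\le1$, this gives $\sum_t\pi_i(x_t)\le4\Lambda+2\le B$.

Since $\mathcal Q\le2n\rho^2$, the total probability of the excluded events is at most $C\Gamma^2n\rho^2e^{-\Lambda}$. This is at most $1/6$ by the choice of $\Lambda$. ∎

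**Theorem 4.2.** *Let $\omega$ be any modulus, $n\ge2$, $\rho\ge1$ and $0<\gamma\le1$. On every admissible instance, with probability at least $2/3$, Algorithm 1 returns a $(\delta,\gamma\omega(\delta))$-solution within $C_\gamma\mathcal Q\ln^6(n\rho)$ queries. Its output satisfies $\|\bar x\|\le\|P_\Omega0\|$.*

*Proof.* By Lemma 4.7, the expected number of queries is at most $C_\gamma\Lambda^6\mathcal Q$. Six times this number is exceeded with probability at most $1/6$. The norm bound follows from (4.8). It remains to prove that (4.7) implies success. Put $\varepsilon=\gamma\omega(\delta)$.

In the last epoch, the points $x_t$ have diameter at most $\mu\sqrt W$, by (4.8). Moreover,
$$\sum_{t\le W-B}\big(\|x_{t+B}\|^2-\|x_t\|^2\big)\le BW\mu^2.$$
Since $W\ge4B$, it follows that $|\mathcal G|\ge W-B-W/4\ge W/2$.

Fix $i$. By (4.7), at most $B$ indices $t$ have $\tau_i(x_t)=1$. For $t\in\mathcal G$, let $t'$ be the first index in $[t,t+B]$ with $\tau_i(x_{t'})>1$. Then $t'\ne t$ for at most $B$ values of $t$, and $\|x_{t'}-x_t\|\le2\mu\sqrt B$ in all cases.

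Put $m_t=\min\{\tau_i(x_{t'})-1,W\}$. Then $1/m_t\le2\pi_i(x_t)+1/W$. So the mean of $1/m_t$ over $\mathcal G$ is at most $5B/W$.

For each $t\in\mathcal G$, consider the first $m_t$ pairs $(y_k,v_k)$ of the iteration started at $T_ix_{t'}$. These pairs need not be computed. Let $\bar v_t$ be the mean of these $v_k$. Let $\operatorname{avg}$ denote the mean over $k\le m_t$ followed by the mean over $t\in\mathcal G$. Lemma 4.6(ii) and (3.6) give
$$\|\operatorname{avg}y_k-T_i\bar x\|\le3d+\frac{4B^{3/2}\mu}W\le\frac\delta4,$$
$$\|\operatorname{avg}v_k\|\le\operatorname{avg}\|\bar v_t\|\le\frac{10B\,\omega(r)}{\sqrt W}\le\frac\varepsilon4.$$
Using the diameter bound and then (1.2), we also get
$$\operatorname{avg}\langle v_k,y_k-T_i\bar x\rangle\le\frac{r\omega(r)}4+10B\mu\,\omega(r)\le\frac{\delta\varepsilon}4+\frac\gamma4\sqrt n\,s\,\omega(s)=\frac{\delta\varepsilon}2.$$
Lemma 2.1 with $a=T_i\bar x$ completes the proof. ∎

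Theorems 4.1 and 4.2 together prove (1.3).

## 5. Applications

### 5.1. Methods that evaluate every operator

A *full-sweep method* makes at least one and at most $b$ queries for every index in each iteration, where $b$ is fixed. Algorithm 2 of [1], started at the origin, is such a method.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, a full-sweep method needs at least $c\,n\rho^2/(b\ln^7\rho)$ queries in the worst case. Some deterministic full-sweep method, with $b\le C_\gamma$, needs at most $C_\gamma n\rho^2$ queries.*

*Proof.* Add $n-2$ zero operators to an instance with two operators. A full-sweep method then solves the two-operator problem with at most $2b$ queries per iteration. By Theorem 4.1 and (2.1), it needs at least $c\rho^2/(b\ln^7\rho)$ iterations, each costing at least $n$ queries.

For the upper bound, take $W=\lceil64/\gamma^2\rceil$ and $r=\delta/(12\sqrt W)$. At the least-norm point $x$ of $X$, perform $W$ Tseng steps for every $i$. If all $\tau_i(x)>W$, then $x$ is a solution by Lemmas 4.6(ii) and 2.1. Otherwise, add a cut and repeat. By (4.8), at most $C\rho^2$ cuts are added. ∎

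Since $ns^2/\delta^2=(\omega(\delta)/\omega(s))^2$, the largest possible saving over the best full-sweep method is, up to logarithmic factors,
$$\min\Big\{\Big(\frac{\omega(\delta)}{\omega(s)}\Big)^2,\ \rho^{4/3}\Big\}.\tag{5.1}$$

### 5.2. Common zeros of Hölder operators

**Theorem 5.2.** *Let $0<\nu\le1$, $n\ge2$ and $0<\varepsilon\le7^{-\nu}/26$. Consider $n$ monotone operators with $\|f_ix-f_iy\|\le\|x-y\|^\nu$ and a common zero in the unit ball. In unrestricted dimension, the randomized complexity of finding $x$ with $\max_i\|f_ix\|\le\varepsilon$ is*
$$n^{1/(1+\nu)}\varepsilon^{-2/\nu}+n\,\varepsilon^{-2/(3\nu)},$$
*up to constants depending on $\nu$ and powers of $\ln(n/\varepsilon)$.*

*Proof.* Here $s=\delta n^{-1/(2+2\nu)}$. For the lower bound, take $\delta^\nu=26\varepsilon$ and $\gamma=1/26$ in Theorem 4.1. A point with all residuals at most $\varepsilon$ is a $(\delta,\varepsilon)$-solution. For the upper bound, take $\delta^\nu=\varepsilon/2$ and $\gamma=1$ in Theorem 4.2. A $(\delta,\delta^\nu)$-solution has all residuals at most $2\delta^\nu$. ∎

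### 5.3. Other split problems

The test problems are split variational inequality problems with multiple output sets in which every constraint set is the whole space. Hence (1.3) holds for admissible instances of the problem in [1, Section 5.1]. They are also generalized split inclusions with identity links, so the lower bound holds for the problem in [1, Section 5.3].

## 6. Illustrations

Table 1 evaluates (1.2) and (5.1) for three moduli.

**Table 1.** Complexity and best saving, with logarithmic factors omitted.

| Modulus $\omega(t)$ | Complexity | Saving over full sweeps |
|---|---|---|
| $t^\nu$, $0<\nu\le1$ | $n^{1/(1+\nu)}\rho^2+n\rho^{2/3}$ | $\min\{n^{\nu/(1+\nu)},\rho^{4/3}\}$ |
| logarithmic (Example 6.1) | $n\rho^2$ | none |
| bounded (Example 6.2) | $n\rho^2$ | none |

**Example 6.1.** Let $\omega(t)=1/\ln(e^2/t)$ for $0<t\le1$ and $\omega(t)=1/2$ for $t\ge1$. For $\delta\le1$, inequality (2.1) gives $\omega(\delta)/\omega(s)\le1+\frac14\ln n$. So the saving (5.1) is at most logarithmic. In particular, uniform continuity alone, as assumed in [1], does not allow the factor $n$ in front of $\rho^2$ to be replaced by a smaller power of $n$.

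**Example 6.2.** Let $\omega(t)=\min\{1,t\sqrt n/\delta\}$. Then $s=\delta/\sqrt n$, and the admissible test operators are bounded by one. Theorem 4.1 gives the lower bound $cn\rho^2/\ln^7\rho$. Thus the savings of [11, 12], which need only bounded subgradients and function values, do not extend to bounded monotone operators.

## 7. Concluding Remark

For every concave modulus, the equation $\sqrt n\,s\,\omega(s)=\delta\,\omega(\delta)$ determines the dimension-free randomized complexity of the SMVIPMOS through (1.2), up to logarithmic factors and in the parameter range of (1.3). As the Hölder exponent decreases from one to zero, the exponent of $n$ in the first term rises from $1/2$ to $1$.

Our method uses $\omega$ and $R$, and it stores all cuts, so it is nearly optimal in queries only. We have not determined the exact logarithmic factors or the effect of an unknown modulus. The lower bound also makes no claim for the subclass of gradient operators.

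## References

[1] O. Ogunleye, O.T. Mewomo, T.O. Alakoya, O.S. Iyiola, On fixed point algorithms for solving split inverse problems with applications, Appl. Set-Valued Anal. Optim. 5 (2023), 451–476.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994), 221–239.

[3] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011), 275–283.

[4] S. Reich, M.T. Truong, T.N.H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020), 2335–2353.

[5] V.A. Uzor, T.O. Alakoya, O.T. Mewomo, On split monotone variational inclusion problem with multiple output sets with fixed point constraints, Comput. Methods Appl. Math., DOI: 10.1515/cmam-2022-0199.

[6] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, COLT 2020, 1428–1451.

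[7] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML 2022, 17420–17457.

[8] C.D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015), 277–310.

[9] X. Cai, A. Alacaoglu, J. Diakonikolas, Variance reduced Halpern iteration for finite-sum monotone inclusions, ICLR 2024.

[10] Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038 (2026).

[11] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, COLT 2021; arXiv:2105.01778.

[12] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Stochastic bias-reduced gradient methods, NeurIPS 2021.

[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

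[14] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS 2016.

[15] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[16] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[17] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995), 488–499.

[18] R.D.C. Monteiro, B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010), 2755–2787.

[19] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[20] P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271–310.
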